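# Small Base Station Association With Monotone Links: Chain Numbers and the Regret Exponent 4/7 in the Plane

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how fast a network can learn to associate arriving and departing users with small base stations (SBSs) from acknowledgments, when the success probability of each SBS is an arbitrary unknown non-increasing function of distance. Existing results for Lipschitz or monotone rewards give the regret exponent 2/3. We show that geometry improves it. Suppose that the SBSs occupy distinct sites, that at most $N$ users are present in each of $T$ rounds, and that each user's position has a bounded density given the current positions of the others. In dimension $D\in\{1,2,3\}$, we give an efficient algorithm with regret $\tilde O((NT)^{4/(D+5)}+N)$ under any SBS capacities. The planar exponent is therefore 4/7. We prove a matching lower bound, including the dependence on user density and SBS spacing, when each of the two closest SBSs can hold all users. We also treat arbitrary mobility with finitely resolved contexts. When capacities do not bind, we show that for every multiset of user contexts a new quantity, the chain number, determines the minimax regret under the worst arrival order, and that the same algorithm attains it. The bounds match up to logarithmic factors and a polynomial in the number of SBSs.**

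***Index Terms*—Small base stations, dynamic user association, volatile bandits, monotone rewards, minimax regret.**

## I. Introduction

A dense cellular network must repeatedly decide which small base station (SBS) serves which mobile user, often knowing only where the users are and which past packets were received. Qureshi, Nika and Tekin [1] modeled this task as a contextual combinatorial volatile multi-armed bandit (MAB). Their algorithm MUSIC uses Lipschitz continuity of the throughput. Its regret exponent is arbitrarily close to $(\bar D+1)/(\bar D+2)$, where $\bar D$ is an approximate-optimality dimension. This gives 3/4 for $\bar D=2$ (frequency and distance) and 2/3 for $\bar D=1$ (distance alone).

The goal of [1] was regret that depends optimally on the structure of the problem and on the user arrivals. Two parts of that structure are invisible to a Lipschitz analysis. First, a link gets worse with distance. Second, the distances from one user to different SBSs are tied together by geometry. We show that the optimal regret is determined by the interaction of these two facts.

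### A. Contributions

Let at most $N$ users be present per round, and put $W=NT$. Each SBS has its own unknown non-increasing success curve. We make no smoothness or margin assumption.

- For distinct sites and users with bounded conditional position densities, we obtain regret $\tilde O(W^{2/3}+N)$ on a line, $\tilde O(W^{4/7}+N)$ in the plane and $\tilde O(W^{1/2}+N)$ in space. Capacities and temporal dependence are arbitrary. All three rates are optimal when each of the two closest SBSs can hold $N$ users (Theorem 2).
- For arbitrary finitely resolved contexts and non-binding capacities, we characterize the minimax regret of every multiset of user visits, under its worst order, by its chain number (Theorem 3).
- One efficient algorithm attains all of these bounds. Its regret is controlled by the number of near ties at each throughput level (Theorem 1).

### B. Comparison With Related Works

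Lipschitz contextual bandits and their combinatorial volatile versions are studied in [1]–[4]. The closest work on monotone rewards is by Chatterjee and Sen [5]. They prove the rate $\tilde\Theta(T^{2/3})$ for two arms that share one uniform scalar context. In our setting this is the case of two SBSs at the same site. Dey *et al.* [6] treat multivariate monotone functions of a shared projection and obtain minimax exponents of at least 2/3. Ma and Cai [7] study arm-specific monotone links under smoothness and margin conditions.

Faster rates are known when all arms share one monotone link [8], [9]. There the best arm can be found without learning the link. Here the curves of different SBSs must be compared and added, so their values matter.

**TABLE I. Comparison with the related works**

| Work | Rewards | Multiple users | Regret exponent |
|---|---|---|---|
| [1], [2] | Lipschitz | Yes | $(\bar D+1)/(\bar D+2)$ |
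| [5] | Monotone, shared scalar context | No | $2/3$ |
| [6] | Monotone, shared projection | No | At least $2/3$ |
| Theorem 2 | Monotone in distance | Yes | $4/(D+5)$ for $D\le3$ |

Several of our tools have precedents. The estimator is a variant of the intersection-of-confidence-intervals rule [10]. Exploration through a concave regularizer on the action polytope is used by Qin and Zhang [11], building on [12]; our regularizer is a different one. Its square-root exploration schedule comes from apple tasting [13]. We bound near ties by fixing all random inputs but one, as in smoothed analysis [14], and we sample assignments by dependent rounding [15]. The lower bounds use the hypercube method of [16]. A related separation between $\sqrt T$ and $T^{2/3}$, caused by monotonicity and random contexts, occurs in first-price auctions under a different feedback model [17].

## II. Problem Formulation

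### A. System Model

There are $M\ge2$ SBSs with integer capacities $q_m\ge1$. In round $t\in[T]$, a set $\mathcal N_t$ of at most $N$ users is present. A *base association* is a pair $a=(i,m)\in\mathcal A_t:=\mathcal N_t\times[M]$. The central processor (CP) observes its context
$$x_{t,a}\in\mathcal X:=\{0,\dots,2^b-1\},\qquad b\geq 1,$$
for example the user-SBS distance measured to $b$ bits. Real distances are treated in Section II-C.

A *visit* is one user in one round, described by its vector of $M$ contexts. The *trajectory* lists the visits of every round. It may be deterministic or random, and it does not react to the CP's decisions or to the rewards.

If $a=(i,m)$ is selected, the CP observes a Bernoulli reward with mean $\mu_{t,a}=\mu_m(x_{t,a})$. Given the trajectory, all potential rewards are independent.

*Assumption 1:* Each $\mu_m:\mathcal X\to[0,1]$ is non-increasing.

At a fixed carrier frequency, the channel model of [1] satisfies this assumption whenever line-of-sight links are at least as reliable as blocked ones. Channels at one site that have different curves are treated as separate SBSs. Our lower bounds concern the monotone class, and are not claimed for the narrower channel family of [1].

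### B. Super Associations and the Regret

A *super association* $S\subseteq\mathcal A_t$ contains each user at most once and each SBS $m$ at most $q_m$ times, and has size $K_t=\min\{|\mathcal N_t|,\sum_mq_m\}$. We identify $S$ with its indicator vector. Let $S_t^*$ maximize $\langle\mu_t,S\rangle$, and let $S_t$ be the CP's choice. The regret is
$$R(T):=\mathbb E\sum_{t=1}^T\langle\mu_t,S_t^*-S_t\rangle .$$
The *gap* of a base association is
$$\Delta_{t,a}:=\Big|\max_{S\ni a}\langle\mu_t,S\rangle-\max_{S\not\ni a}\langle\mu_t,S\rangle\Big| .$$

Throughout,
$$W:=NT,\qquad \lambda:=2b+2\lceil\log_2(2MW)\rceil .$$
The letters $c,C$ denote positive absolute constants. In our bounds, $\tilde O$ and $\tilde\Theta$ hide factors polynomial in $M$ and $\lambda$.

### C. Geometric Mobility

In the *geometric model*, users lie in a ball $\Omega\subset\mathbb R^D$ of radius $1/2$, where $D\in\{1,2,3\}$. The SBS sites $y_1,\dots,y_M$ lie in the concentric ball of radius $1/4$, and $\rho:=\min_{m\ne m'}\|y_m-y_{m'}\|$. A user at $z$ has success probability $f_m(\|z-y_m\|)$ at SBS $m$, where $f_m:[0,1]\to[0,1]$ is non-increasing. Our algorithm uses only the contexts $\lfloor2^b\|z-y_m\|\rfloor$.

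*Definition 1:* For $\kappa\ge1$, the mobility is *$\kappa$-spread* if the following holds for every round $t$ and every present user. Given $\mathcal N_t$ and the positions of the other users in round $t$, the user's position has density at most $\kappa$ with respect to the uniform distribution on $\Omega$.

The definition does not condition on earlier rounds. For example, it covers users who move independently of each other and of the arrivals, with bounded marginal densities, however slowly they move.

### D. The Chain Number

*Definition 2:* A *chain* consists of two distinct SBSs $m,m'$ and boxes $I_1\times J_1,\dots,I_L\times J_L$, where $I_1<\dots<I_L$ and $J_1<\dots<J_L$ are intervals of $\mathcal X$. Here $I<I'$ means that $I$ lies strictly to the left of $I'$. A visit belongs to a box if its pair of contexts at $(m,m')$ does.

Let $\Lambda_k$ be the greatest length of a chain with at least $k$ visits in every box. The *chain number* of a trajectory is
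$$\Psi:=\max_{k\in\mathbb N}\min\{k,\ \Lambda_k\sqrt k\}.$$

The chain number depends only on the multiset of visits and uses no metric. If there are $n\geq1$ visits, then $\sqrt n\le\Psi\le n^{2/3}$, since $\Lambda_n=1$ and $\Lambda_k\le n/k$.

## III. Algorithm

We call the algorithm *CLipped Estimates And Rationed exploration* (CLEAR). Each round has three steps.

**Estimation.** For an SBS $m$ and a dyadic interval $I\subseteq\mathcal X$, let $B_t(m,I)$ be the number of rewards observed before round $t$ at SBS $m$ with context in $I$. Let $\bar g_t(m,I)$ be their average.

To compute $\hat\mu_{t,a}$ for $a=(i,m)$, start from the value $1/2$. Go through the dyadic intervals containing $x_{t,a}$, from largest to smallest. Whenever $B_t(m,I)>0$, project the current value onto
$$\Big[\bar g_t(m,I)-\sqrt{\lambda/B_t(m,I)},\ \ \bar g_t(m,I)+\sqrt{\lambda/B_t(m,I)}\Big].\tag{1}$$
The final value is $\hat\mu_{t,a}$, and it lies in $[0,1]$.

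**Exploration.** Define the set of *scales* $\mathcal E:=\{2^{-h}:0\le h\le\lceil\log_2W\rceil\}$, so that $|\mathcal E|\le\lambda$. CLEAR keeps a counter $s(m,\epsilon,j)$ for each SBS $m$, scale $\epsilon$ and level $j\in\{0,\dots,1/\epsilon\}$. For $a=(i,m)$, it sets
$$\theta_{t,a,\epsilon}:=\frac1{2+\epsilon^2s(m,\epsilon,\lfloor\hat\mu_{t,a}/\epsilon\rfloor)},\qquad \phi_{t,a,\epsilon}(p):=\min\{p,\,1-p,\,\theta_{t,a,\epsilon}\}.\tag{2}$$
Let $\mathcal P_t$ be the set of vectors $p\ge0$ with $\sum_mp_{(i,m)}\le1$, $\sum_ip_{(i,m)}\le q_m$ and $\sum_ap_a=K_t$. CLEAR computes
$$p_t\in\arg\max_{p\in\mathcal P_t}\ \langle\hat\mu_t,p\rangle+6\sum_{a\in\mathcal A_t}\sum_{\epsilon\in\mathcal E}\epsilon\,\phi_{t,a,\epsilon}(p_a).\tag{3}$$
The bonus vanishes at integral points, so it rewards only randomization. The quota $\theta$ shrinks as randomization is spent at the same estimated throughput level.

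**Rounding.** We use the following result of [15]. Weights in $[0,1]$ on the edges of a bipartite graph can be randomly rounded to $\{0,1\}$ in polynomial time so that:

1. each edge keeps its expectation;
2. each vertex degree is the floor or the ceiling of its fractional degree;
3. for any set of edges at one vertex, the probability that all are rounded to 0 is at most the product of their individual probabilities of being rounded to 0.

Add a dummy SBS 0, joined to user $i$ with weight $1-\sum_mp_{t,(i,m)}$. Its fractional degree is the integer $|\mathcal N_t|-K_t$. Rounding therefore gives a super association $S_t$ with mean $p_t$.

> **Algorithm 1** CLEAR
>
> **Require:** $M$, $(q_m)$, $N$, $T$, $b$.
>
> **Initialize:** all counts and counters to 0.
>
> **for** $t=1,\dots,T$ **do**
> 1. Observe the contexts and compute $\hat\mu_t$ by (1).
> 2. Compute $p_t$ by (2) and (3), and round it to $S_t$.
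> 3. Play $S_t$, observe its rewards, and update the counts and averages.
> 4. For all $a=(i,m)$ and $\epsilon\in\mathcal E$, add $\phi_{t,a,\epsilon}(p_{t,a})$ to $s(m,\epsilon,\lfloor\hat\mu_{t,a}/\epsilon\rfloor)$.
>
> **end for**

*Remark 1:* Optimism is unsuitable here. Let a user move steadily toward an SBS whose links always fail. In every round, the past data are equally consistent with a curve that equals 1 at the current distance. An optimistic index over the monotone class therefore stays at 1.

## IV. Theoretical Performance Analysis

### A. Main Results

All proofs are in the Appendix. Call $\{x:\lfloor\mu_m(x)/\epsilon\rfloor=j\}$ the *band* $(m,\epsilon,j)$. By Assumption 1, it is an interval. A pair $(t,a)$ lies in this band if $a$ uses SBS $m$ and $x_{t,a}$ belongs to the interval.

Put $\Gamma:=2600M\lambda^2$, and call $(t,a)$ *$\epsilon$-tight* if $\Delta_{t,a}\le\Gamma\epsilon$. Let $n(m,\epsilon,j)$ count the $\epsilon$-tight pairs in band $(m,\epsilon,j)$. Define
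$$\psi_\epsilon(n):=\min\{\epsilon n,\sqrt n\},\qquad \Phi:=\sum_{m,\epsilon,j}\psi_\epsilon\big(n(m,\epsilon,j)\big).$$
The quantity $\Phi$ depends on the trajectory and the true curves, but not on the CP's actions.

**Theorem 1:** *Under Assumption 1, for all capacities and every fixed trajectory, CLEAR satisfies*
$$R(T)\le C\lambda^4(\Phi+MN).$$

Regret is thus reduced to counting near ties. To state the result of this count in the geometric model, let
$$\mathsf R_D:=\min\Big\{W^{2/3},\ \big(\kappa W\rho^{-(D-1)/2}\big)^{4/(D+5)}\Big\},$$
with $\mathsf R_D:=W^{2/3}$ if $\rho=0$.

**Theorem 2:** *Consider the geometric model with any sites and any $\kappa\geq1$.*

*(a) Let $b\ge\log_2(\kappa MW^2)$. For all capacities, all non-increasing curves and every $\kappa$-spread mobility, CLEAR satisfies*
$$R(T)\le CM^{5/2}\lambda^6(\mathsf R_D+N).$$
*If $q_m\ge N$ for all $m$, the conditioning on the other users' positions in Definition 1 may be dropped.*

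*(b) Suppose that two SBSs at distance $\rho$ both have capacity at least $N$. There is a $\kappa$-spread mobility with i.i.d. positions, uniform on $\Omega$ if $\kappa=1$, under which every algorithm has*
$$R(T)\ge c(\mathsf R_D+N)$$
*for some non-increasing 2-Lipschitz curves. This holds even if the algorithm knows the exact trajectory in advance.*

In particular, for fixed distinct sites and one user with i.i.d. uniform positions in a disc, the minimax regret is $\tilde\Theta(T^{4/7})$.

For smaller capacities, part (b) can be applied with fewer users. If all capacities are equal and $N\le\sum_mq_m$, this loses at most a factor $M$, so the two bounds still match.

*Remark 2:* The planar exponent comes from the line through two SBSs, along which their distance contours are tangent. If the users stay at distance at least $w$ from all such lines, the proof of (a) gives $\tilde O(\sqrt{\kappa W/(\rho w)}+N)$ in the plane.

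When capacities bind, bounded marginal densities are not enough.

**Proposition 1:** *Let $D=M=N=2$ and $q_1=q_2=1$, with sites $(\pm1/16,0)$ relative to the center of $\Omega$. There is a mobility that is i.i.d. over rounds, with each user uniform on $\Omega$, under which every algorithm has $R(T)\ge cT^{2/3}$ for some non-increasing curves.*

The last result needs no geometry and no randomness in the mobility. A *rearrangement* of a trajectory distributes the same multiset of visits over the $T$ rounds, with at most $N$ visits per round.

**Theorem 3:** *Let $q_m\ge N$ for all $m$. Fix any trajectory with at least $N$ visits, and let $\Psi$ be its chain number.*

*(a) On every rearrangement and for all non-increasing curves, CLEAR satisfies $R(T)\le CM^3\lambda^8(\Psi+N)$.*

*(b) There is a rearrangement on which every algorithm, even one that knows the rearrangement in advance, has $R(T)\ge c(\Psi+N)$ for some non-increasing curves.*

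Hence, for non-binding capacities, $\Psi+N$ is the best possible worst-case guarantee that depends only on the multiset of visits, up to factors polynomial in $M$ and $\lambda$.

### B. Convergence and Complexity

For fixed $M$, $\kappa$ and $\rho>0$, the planar throughput loss per user and round is $\tilde O((NT)^{-3/7}+1/T)$.

Each estimate takes at most $b+1$ projections. The objective in (3) is separable, concave and piecewise linear, so (3) is a minimum-cost flow problem with $O(MN\lambda)$ arcs. A round therefore takes a number of arithmetic operations polynomial in $M$, $N$ and $\lambda$.

## V. Conclusion

With monotone links and non-binding capacities, the cost of learning an association under the worst arrival order is governed by how many visits line up along an increasing chain. For spread-out users, Euclidean geometry limits such alignment and gives the exponents 2/3, 4/7 and 1/2.

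We have not optimized the constants, the logarithms or the dependence on $M$, and we make no claim about performance at practical horizons. A counterpart of Theorem 3 for binding capacities remains open.

## Appendix

### A. Technical Lemmas Used in the Proofs

Write $\delta_{t,a}:=|S^*_{t,a}-p_{t,a}|$, $e_{t,a}:=|\hat\mu_{t,a}-\mu_{t,a}|$ and $r_t:=\langle\mu_t,S_t^*-p_t\rangle$.

**Lemma 1:** *In every round, $\sum_a\Delta_{t,a}\delta_{t,a}\le2Mr_t$.*

*Proof:* Fix a super association $S$, and regard unserved users as assigned to SBS 0. For each user assigned differently in $S_t^*$ and $S$, draw an arc from its SBS in $S_t^*$ to its SBS in $S$. Decompose this multigraph into simple cycles and simple paths, where each path leads from a vertex with excess out-degree to a vertex with excess in-degree.

Vertex 0 is balanced, so it is not an endpoint of a path. The last vertex of a path has greater load in $S$ than in $S_t^*$, so it has spare capacity in $S_t^*$. Applying any one piece to $S_t^*$ therefore gives a super association.

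A piece changes at most $2M$ base associations, and its loss in expected reward is at least the gap of each of them. The losses of the pieces sum to $\langle\mu_t,S_t^*-S\rangle$. Hence
$$\sum_{a\in S\triangle S_t^*}\Delta_{t,a}\le2M\langle\mu_t,S_t^*-S\rangle .$$
Take $S=S_t$ and average over the rounding. ∎

**Lemma 2:** *There is an event $\mathcal F$ of probability at least $1-1/W$ on which the following holds for every band $(m,\epsilon,j)$. Among the pairs $(t,a)$ in the band with $e_{t,a}>3\epsilon$, one can discard at most $\lambda N$ so that the rest satisfy $\sum p_{t,a}\le4\lambda^2/\epsilon^2$.*

*Proof:* Fix $m$ and a dyadic interval $I$, and order the observed rewards by round and then by user. By the Azuma–Hoeffding inequality, the first $n$ centered rewards from $(m,I)$ have a sum exceeding $\sqrt{\lambda n}$ in absolute value with probability at most $2e^{-2\lambda}$. So, except with probability $2We^{-2\lambda}$, interval (1) always contains the average of the true means of its samples.

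Let $P_t(m,I)$ be the sum of $p_{t',a}$ over rounds $t'<t$ and associations of SBS $m$ with context in $I$. For a set $E$ of associations at SBS $m$ in round $t$, write
$$e^{-S_{t,a}}=e^{-1}+(1-e^{-1})(1-S_{t,a}).$$
Expanding the product over $E$ and using rounding property 3 gives, conditionally on the past,
$$\mathbb E\prod_{a\in E}e^{-S_{t,a}}\le\prod_{a\in E}\big(1-(1-e^{-1})p_{t,a}\big)\le e^{-\frac12\sum_{a\in E}p_{t,a}} .$$
Thus $\exp(P_t/2-B_t)$ is a nonnegative supermartingale starting at 1. Except with probability $e^{-\lambda}$, for all $t$,
$$P_t(m,I)\le2B_t(m,I)+2\lambda.\tag{4}$$

Let $\mathcal F$ be the event that both conclusions hold for all $(m,I)$. Its complement has probability at most $M2^{b+1}(2We^{-2\lambda}+e^{-\lambda})\le1/W$.

Assume $\mathcal F$, and partition the band into at most $2b\le\lambda$ dyadic intervals. Let $Q$ be one of them. Suppose that $a$ uses SBS $m$, that $x_{t,a}\in Q$, and that $B_t(m,Q)\ge\lambda/\epsilon^2$. For every sampled dyadic $I\subseteq Q$, interval (1) contains a point within $\epsilon$ of $\mu_{t,a}$.

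For $I=Q$, interval (1) has length at most $2\epsilon$. After this projection, the current value is therefore within $3\epsilon$ of $\mu_{t,a}$. Each later projection lands between the current value and a point within $\epsilon$ of $\mu_{t,a}$. Hence $e_{t,a}\le3\epsilon$.

Larger errors in $Q$ can thus occur only in the rounds $1,\dots,\tau$ in which $B_t(m,Q)<\lambda/\epsilon^2$. Discard the at most $N$ pairs of round $\tau$ in $Q$. By (4), the earlier pairs have total mass at most $P_\tau(m,Q)\le4\lambda/\epsilon^2$. Sum over $Q$. ∎

**Lemma 3:** *Fix a trajectory and $0<\epsilon\le1/4$. Let $q_1,q_2\ge N$, and let all other SBSs have mean zero. Let $U_j\subseteq V_j$, $j\in[L]$, be sets of visits, with the $V_j$ disjoint. Consider curves indexed by $\sigma\in\{0,1\}^L$ such that:*

1. *changing $\sigma_j$ changes only the means of SBS 2 on $V_j$, by at most $4\epsilon$, and these means lie in $[1/4,3/4]$;*
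2. *if $\sigma_j=0$, SBS 1 beats SBS 2 by at least $\epsilon$ on $V_j$;*
3. *if $\sigma_j=1$, SBS 2 beats SBS 1 by at least $\epsilon$ on $U_j$.*

*Then the regret of every algorithm, averaged over uniform $\sigma$, is at least $c\sum_j\min\{\epsilon|U_j|,1/\epsilon\}$.*

*Proof:* The optimum gives every visit its best SBS, so the regret is a sum of nonnegative terms, one per visit. Fix $j$ and the other coordinates of $\sigma$. Let $\mathbb P_0,\mathbb P_1$ be the laws of the interaction for the two values of $\sigma_j$. Let $Z$ count the visits of $V_j$ assigned to SBS 2.

If $\mathbb E_0Z\ge1/(172\epsilon^2)$, the regret on $V_j$ under $\mathbb P_0$ is at least $1/(172\epsilon)$.

Otherwise, the chain rule and the Bernoulli bound $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$ give
$$\mathrm{KL}(\mathbb P_0\|\mathbb P_1)\le86\epsilon^2\,\mathbb E_0Z\le1/2 .$$
Let $G$ be the event that at least half of $U_j$ is assigned to SBS 2. By Pinsker's inequality, $\mathbb P_0(G)+\mathbb P_1(G^c)\ge1/2$. The two regrets on $V_j$ then sum to at least $\epsilon|U_j|/4$.

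Average over $\sigma$ and sum over $j$. ∎

We also use three elementary facts. The function $\psi_\epsilon$ is increasing and subadditive. It satisfies $\epsilon\min\{n,\epsilon^{-2}\}\le\psi_\epsilon(n)$. Finally, if nonnegative numbers $n_0,\dots,n_{1/\epsilon}$ have sum $n$, then
$$\sum_j\psi_\epsilon(n_j)\le\min\{\epsilon n,\sqrt{2n/\epsilon}\}\le(\epsilon n)^{1/3}(2n/\epsilon)^{1/3}\le2n^{2/3}.\tag{5}$$

### B. Proof of Theorem 1

Let $\bar R:=\sum_tr_t$. Then $R(T)=\mathbb E\bar R$ and $\bar R\le W$, so it suffices to bound $\bar R$ on $\mathcal F$. Below, $s(m,\epsilon,j)$ denotes the final value of a counter. Define
$$X:=\sum_{t,a,\epsilon}\epsilon\,\phi_{t,a,\epsilon}(p_{t,a})=\sum_{m,\epsilon,j}\epsilon\,s(m,\epsilon,j),\qquad A:=\sum_{m,\epsilon,j}\epsilon N\le2M\lambda N .$$
The scales below $\Delta_{t,a}/\Gamma$ sum to at most $2\Delta_{t,a}/\Gamma$. Lemma 1 therefore gives
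$$Z:=\sum_{\epsilon}\ \sum_{(t,a)\text{ not }\epsilon\text{-tight}}\epsilon\,\delta_{t,a}\le\frac{4M}{\Gamma}\bar R.\tag{6}$$

*Step 1: The bonus cancels the errors of underexplored optimal associations.*

If $e_{t,a}>3\min\mathcal E$, define the *error scale* $\epsilon_{t,a}$ as the largest scale with $e_{t,a}>3\epsilon_{t,a}$. Then $e_{t,a}\le6\epsilon_{t,a}$. Pairs without an error scale contribute at most $6$ to $\sum_{t,a}e_{t,a}\delta_{t,a}$, because $\min\mathcal E\le1/W$ and $\sum_a\delta_{t,a}\le2N$.

Call a pair with an error scale *protected* if $a\in S_t^*$ and $p_{t,a}<\theta_{t,a,\epsilon_{t,a}}$, and *exposed* otherwise. An exposed pair has either $\delta_{t,a}=p_{t,a}$ or $p_{t,a}\ge\theta_{t,a,\epsilon_{t,a}}$. In both cases,
$$\delta_{t,a}\le p_{t,a}/\theta_{t,a,\epsilon_{t,a}}.\tag{7}$$

Let $\partial_{t,a,\epsilon}$ be the right derivative at $0$ of $\alpha\mapsto\phi_{t,a,\epsilon}(p_{t,a}+\alpha(S^*_{t,a}-p_{t,a}))$. Optimality in (3) gives
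$$\langle\hat\mu_t,S_t^*-p_t\rangle\le-6\sum_{a,\epsilon}\epsilon\,\partial_{t,a,\epsilon}.$$
Since $\phi_{t,a,\epsilon}$ is concave and vanishes at 0 and 1, we always have $-\partial_{t,a,\epsilon}\le\phi_{t,a,\epsilon}(p_{t,a})$. For a protected pair at its error scale, $\partial_{t,a,\epsilon}=1-p_{t,a}=\delta_{t,a}$, because $p_{t,a}<\theta_{t,a,\epsilon}\le1/2$.

Now $r_t\le\sum_ae_{t,a}\delta_{t,a}+\langle\hat\mu_t,S_t^*-p_t\rangle$. The error of each protected pair is canceled by its derivative term, so
$$\bar R\le6+6X+6Y,\qquad Y:=\sum_{(t,a)\text{ exposed}}\epsilon_{t,a}\delta_{t,a}.\tag{8}$$

*Step 2: Bounding $Y$.*

Pairs that are not tight at their error scale contribute at most $Z$. Fix $(m,\epsilon,j)$, write $n=n(m,\epsilon,j)$, and consider the exposed $\epsilon$-tight pairs in this band whose error scale is $\epsilon$.

Their estimated levels differ from $j$ by at most 6. Counters only increase, so their quotas satisfy $1/\theta\le2+\epsilon^2\bar s$, where $\bar s:=\sum_{|j'-j|\le6}s(m,\epsilon,j')$. By (7) and Lemma 2, their total $\delta$ is at most
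$$\min\Big\{n,\ \lambda N+\frac{4\lambda^2}{\epsilon^2}(2+\epsilon^2\bar s)\Big\}\le\lambda N+8\lambda^2\min\{n,\epsilon^{-2}\}+4\lambda^2\bar s .$$
Multiply by $\epsilon$ and sum over the bands. Each counter occurs at most 13 times, so
$$Y\le Z+\lambda A+8\lambda^2\Phi+52\lambda^2X.\tag{9}$$

*Step 3: Bounding $X$.*

Split the triples $(t,a,\epsilon)$ into three classes.

(i) *The pair is not $\epsilon$-tight.* Since $\phi_{t,a,\epsilon}(p_{t,a})\le\delta_{t,a}$, this class contributes at most $Z$.

(ii) *The pair is $\epsilon$-tight and $e_{t,a}>3\epsilon$.* Its error scale $\epsilon'$ is at least $\epsilon$, so it is also $\epsilon'$-tight. Over all such $\epsilon$, the pair contributes at most $2\epsilon'p_{t,a}$. Group these pairs by their band $(m,\epsilon',j)$. By Lemma 2, each group satisfies
$$\sum p_{t,a}\le\min\{n(m,\epsilon',j),\ \lambda N+4\lambda^2/\epsilon'^2\}.$$
This class therefore contributes at most $2\lambda A+8\lambda^2\Phi$.

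(iii) *The pair is $\epsilon$-tight and $e_{t,a}\le3\epsilon$.* Counter $(m,\epsilon,j)$ receives increments from at most $\bar n:=\sum_{|j'-j|\le3}n(m,\epsilon,j')$ such pairs. Suppose $\bar n>0$.

The rounds that begin with this counter at most $\sqrt{\bar n}/\epsilon$ add at most $\sqrt{\bar n}/\epsilon+N$ in total. In later rounds each increment is at most $1/(\epsilon\sqrt{\bar n})$, by (2). So the increments of this class sum to at most $\min\{\bar n,\ 2\sqrt{\bar n}/\epsilon+N\}$.

After multiplication by $\epsilon$, this is at most $2\psi_\epsilon(\bar n)+\epsilon N$. By subadditivity, the class contributes at most $14\Phi+A$.

Adding the three classes gives
$$X\le Z+22\lambda^2\Phi+3\lambda A.\tag{10}$$

*Step 4: Closing the bound.*

Combining (8)–(10),
$$\bar R\le324\lambda^2Z+C\lambda^4(\Phi+MN).$$
By (6) and $\Gamma=2600M\lambda^2$, the first term is at most $\bar R/2$. The theorem follows. ∎

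### C. Proof of Theorem 2(a)

*Step 1: Quantization.*

Let $\bar f_m(u):=f_m(2^{-b}\lfloor2^bu\rfloor)$. Monotonicity gives $\int_0^1|\bar f_m-f_m|\le2^{-b}$. Each user-SBS distance has density at most $C\kappa$. Hence the expected sum of $|\bar f_m-f_m|$ over all pairs $(t,a)$ is at most $\eta:=C\kappa MW2^{-b}\le C/W$.

Generate the potential rewards under $f$ and $\bar f$ from common uniform variables. The two runs coincide except with probability $\eta$, so their regrets differ by at most $(W+1)\eta\le C$. We may therefore work with the curves $\bar f_m$ and apply Theorem 1 conditionally on the trajectory. It remains to show
$$\mathbb E\Phi\le CM^2\lambda\sqrt\Gamma\,\mathsf R_D.\tag{11}$$

By (5), $\Phi\le2M\lambda W^{2/3}$ always. This settles the first term of $\mathsf R_D$, and also the cases $D=1$ and $\rho=0$. Assume from now on that $D\geq2$ and $\rho>0$.

*Step 2: Reduction to two SBSs.*

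Fix a visit $(t,i)$ at position $z$. For $m'\in\{0\}\cup[M]$, let $\omega_{m'}$ be the largest total mean of the other users over super associations that send $i$ to $m'$. Here $m'=0$ means that $i$ is unserved, and $\omega_0=-\infty$ if that is infeasible. These numbers do not depend on $z$.

Set $\bar f_0\equiv0$. If $(t,(i,m))$ is $\epsilon$-tight, then for some $m'\ne m$,
$$|\bar f_m(u)-\bar f_{m'}(v)-(\omega_{m'}-\omega_m)|\le\Gamma\epsilon,\tag{12}$$
where $u=\|z-y_m\|$ and $v=\|z-y_{m'}\|$. For $m'=0$, let $v$ be an auxiliary independent uniform variable on $[0,1]$.

By subadditivity of $\psi_\epsilon$, we can treat each of the at most $M^2\lambda$ triples $(m,m',\epsilon)$ separately.

*Step 3: Bounded joint density gives a square-root bound.*

Condition as in Definition 1, which fixes the offset $\omega_{m'}-\omega_m$. If all capacities are at least $N$, this offset is zero for $m'\ne0$ and the case $m'=0$ does not occur. Conditioning on the other users' positions is then unnecessary.

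Let $G\subseteq\Omega$. Suppose that the conditional law of $(u,v)$, restricted to the event $z\in G$, has density at most $H$. Let $n_j$ count the visits in $G$ that satisfy (12) and lie in band $(m,\epsilon,j)$. Each such visit has $(u,v)\in I_j\times J_j$, where
$$I_j:=\{u\in[0,1]:\lfloor\bar f_m(u)/\epsilon\rfloor=j\},$$
$$J_j:=\{v\in[0,1]:|\bar f_{m'}(v)+\omega_{m'}-\omega_m-j\epsilon|\le(\Gamma+1)\epsilon\}.$$
For every offset, $\sum_j|I_j|=1$ and $\sum_j|J_j|\le2\Gamma+3$.

Let $w_j$ be the expected sum of $|J_j|$ over all visits. Then $\mathbb En_j\le H|I_j|w_j$. Jensen's inequality and the Cauchy–Schwarz inequality give
$$\mathbb E\sum_j\psi_\epsilon(n_j)\le\sum_j\sqrt{H|I_j|w_j}\le\sqrt{(2\Gamma+3)HW}.\tag{13}$$

For $m'=0$, take $G=\Omega$ and $H=C\kappa$. The resulting bound is dominated by those below.

*Step 4: Geometry.*

Let $m'\ne0$ and $\rho':=\|y_m-y_{m'}\|\ge\rho$. Let $\zeta$ be the distance from $z$ to the line through the two sites. On an open half-plane bounded by this line, the map $z\mapsto(u,v)$ is injective. Its absolute Jacobian is the sine of the angle that the sites subtend at $z$, namely
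$$\rho'\zeta/(uv).\tag{14}$$

If $D=3$, rotating about the line turns the volume element into $2\pi\zeta\cdot\frac{uv}{\rho'\zeta}\,du\,dv$. So (13) applies with $G=\Omega$ and $H=C\kappa/\rho$. It gives $C\sqrt{\Gamma\kappa W/\rho}$, as required.

If $D=2$, take $G=\{\zeta\geq w\}$, for which $H=C\kappa/(\rho w)$. The expected number of visits outside $G$ is at most $C\kappa Ww$. Apply (13) inside $G$, and (5) with Jensen's inequality outside $G$. The total is at most
$$C\sqrt{\frac{\Gamma\kappa W}{\rho w}}+C(\kappa Ww)^{2/3}.$$
With $w=(\kappa W\rho^3)^{-1/7}$, this is at most $C\sqrt\Gamma\,(\kappa W\rho^{-1/2})^{4/7}$. This proves (11). ∎

### D. Proof of Theorem 2(b)

Label the two SBSs 1 and 2, give all others mean zero, and let $N$ users be present in every round. The constant curves $(f_1,f_2)=(1,0)$ and $(0,1)$ force average regret at least $N/2$ in the first round. It remains to prove the bound $c\mathsf R_D$.

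*The curves.* Choose a power of two $\epsilon\in(\mathsf R_D^{-1/2}/128,\ \mathsf R_D^{-1/2}/64]$, and let $L:=1/(64\epsilon)$. For $j\in[L]$, define
$$v_j:=\tfrac18+(8j-4)\epsilon,\qquad \tau_j(v):=(4\epsilon-|v-v_j|)_+ .\tag{15}$$
These tents are positive on disjoint subintervals of $[1/8,1/4]$. Let $f_1(u)$ be $\frac34+\epsilon+\rho-u$ clipped to $[0,1]$, and let
$$f_2(v):=\big(\tfrac34-v\big)_++\sum_j\sigma_j\tau_j(v).$$
Both curves are non-increasing and 2-Lipschitz.

Write $u=\|z-y_1\|$ and $v=\|z-y_2\|$. Let $\vartheta$ be the angle between $z-y_2$ and $y_2-y_1$. Define the cone
$$\mathcal C:=\{z:v\le1/4,\ \vartheta\le\vartheta_0\}\subseteq\Omega,\qquad\vartheta_0:=\min\{1,\sqrt{\epsilon/\rho}\}.$$
If $\rho=0$, use any axis and $\vartheta_0=1$.

The triangle inequality gives $u\le v+\rho$ everywhere. On $\mathcal C$, projecting $z-y_1$ onto the direction of $z-y_2$ gives
$$u\ge v+\rho\cos\vartheta\ge v+\rho-\epsilon/2 .$$

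Let $V_j$ consist of the visits with $|v-v_j|<4\epsilon$. Let $U_j$ consist of the visits in $\mathcal C$ with $|v-v_j|\le\epsilon$. On $V_j$ we have $f_1(u)\ge\frac34-v+\epsilon$ and $f_2(v)\in[1/2,5/8]$. On $U_j$ we have $f_1(u)\le\frac34-v+\frac32\epsilon$ and $\tau_j(v)\ge3\epsilon$. The conditions of Lemma 3 therefore hold for every trajectory.

*The mobility.* Draw all positions independently and uniformly from a set $\Omega'$ with $\mathcal C\subseteq\Omega'\subseteq\Omega$ and volume $\max\{|\mathcal C|,|\Omega|/\kappa\}$. This mobility is $\kappa$-spread.

The region defining $U_j$ has volume at least $c\epsilon\vartheta_0^{D-1}$, and $|\mathcal C|\le C\vartheta_0^{D-1}$. Hence $|U_j|$ is binomial with mean at least
$$cW\epsilon\min\{1,\kappa\vartheta_0^{D-1}\}\ge c\epsilon^{-2}.$$
The last inequality uses $W\epsilon^3\ge c$ and, when $\vartheta_0<1$, also $\kappa W\rho^{-(D-1)/2}\epsilon^{(D+5)/2}\ge c$. Both follow from the choice of $\epsilon$.

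A binomial variable $Z$ satisfies $\mathbb E\min\{Z,k\}\ge\frac14\min\{\mathbb EZ,k\}$ for $k\ge1$. For $\mathbb EZ\ge1$, this holds because $Z\ge\lfloor\mathbb EZ\rfloor$ with probability at least $1/2$. Otherwise it follows from $\mathbb P(Z\ge1)\ge1-e^{-\mathbb EZ}$.

Averaging Lemma 3 over the trajectory now gives average regret at least $cL/\epsilon\ge c\mathsf R_D$. The curves do not depend on the trajectory, so some fixed $\sigma$ attains this bound. ∎

### E. Proof of Proposition 1

For a uniform position in $\Omega$, let $u,v$ be its distances to the two sites and put $\xi:=u-v$. In each round, draw $\xi$ from its law. Then draw the two users independently from the conditional law of the position given $\xi$. Each user is uniform on $\Omega$, and their distances satisfy $u-v=u'-v'$.

Every pair $(\xi,v)$ with $|\xi|<1/8$ and $v\in[1/8,3/8]$ is realized in $\Omega$. The Jacobian (14) is at most 1, so the density $h(\xi,v)$ is at least $c$ on this rectangle. Let $h(\xi)$ be the marginal density. By the Cauchy–Schwarz inequality, the density of $(v,v')$ on $[1/8,3/8]^2$ is at least
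$$c^2\int_{-1/8}^{1/8}\frac{d\xi}{h(\xi)}\ge\frac{c^2}{16}.$$

Use the tents (15), where now $\epsilon\le1/64$ is a power of two of order $T^{-1/3}$. Set
$$f_1(u)=\tfrac34-\tfrac u2,\qquad f_2(v)=\tfrac34-\tfrac v2+\tfrac12\sum_j(2\sigma_j-1)\tau_j(v).$$
Both curves are non-increasing.

With probability at least $c$, a round has $v'\in[1/4,3/8]$ and $|v-v_j|\le2\epsilon$ for some $j$. In such a round the linear terms cancel, and the two assignments differ in value by $\frac12\tau_j(v)\ge\epsilon$. The better one is determined by $\sigma_j$.

The expected number of visits to the support of $\tau_j$ is at most $CT\epsilon$. Changing $\sigma_j$ therefore changes the law of the history by a divergence of at most $CT\epsilon^3$. This is at most $1/2$ if the constant in $\epsilon$ is small enough.

The current positions are independent of the history. By Pinsker's inequality, the algorithm errs in such a round with probability at least $1/4$, on average over $\sigma$. Its average regret is at least $cT\epsilon\ge cT^{2/3}$. ∎

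### F. Proof of Theorem 3

*(a)* Since the capacities do not bind,
$$\Delta_{t,(i,m)}=\Big|\mu_{t,(i,m)}-\max_{m'\ne m}\mu_{t,(i,m')}\Big|.$$
A visit counted by $n(m,\epsilon,j)$ therefore lies in the box
$$\text{band }(m,\epsilon,j)\times\text{band }(m',\epsilon,j+h)$$
for some $m'\ne m$ and some integer $|h|\le\Gamma$.

Fix $(m,m',\epsilon,h)$. By monotonicity, the nonempty boxes, ordered by decreasing $j$, form a chain of length at most $2/\epsilon$. Let $n_j$ be their visit counts.

For each power of two $k\le W$, at most $\min\{2/\epsilon,\Lambda_k\}$ boxes have $k\le n_j<2k$. Their total $\psi_\epsilon(n_j)$ is at most
$$\min\{4k,\ \Lambda_k\sqrt{2k}\}\le4\Psi .$$
There are at most $\lambda$ values of $k$. Hence $\Phi\le4M^2\lambda^2(2\Gamma+1)\Psi$, and Theorem 1 gives the claim.

*(b)* Let $k$ attain the maximum in Definition 2, and put $L:=\min\{\Lambda_k,\lfloor\sqrt k\rfloor\}$. Then $L\sqrt k\ge\Psi/2$. Take a chain of $L$ boxes $I_j\times J_j$ with at least $k$ visits each, and label its SBSs 1 and 2.

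Select $k$ visits $U_j=V_j$ from each box. Rearrange the trajectory so that the selected visits come first, filling the rounds in order with $N$ visits each. As in Appendix D, the first round alone forces regret $N/2$ for some curves.

Let $\epsilon:=1/(4\sqrt k)$ and $a_j:=\frac34-(2j-1)\epsilon$. Set
$$\mu_1=a_j\ \text{ on }I_j,\qquad \mu_2=a_j+(2\sigma_j-1)\epsilon\ \text{ on }J_j .$$
These values lie in $[1/4,3/4]$ and are non-increasing in $j$. Extend them monotonically to $\mathcal X$, and give the other SBSs mean zero.

No feedback from an unselected visit arrives before all selected visits have been assigned. Lemma 3 therefore applies to the trajectory consisting of the selected visits. It gives regret at least
$$cL\min\{\epsilon k,1/\epsilon\}\ge c\Psi$$
for some $\sigma$. The larger of the two lower bounds is at least $c(\Psi+N)$. ∎

## References

[1] M. A. Qureshi, A. Nika, and C. Tekin, "Multi-user small base station association via contextual combinatorial volatile bandits," *IEEE Trans. Commun.*, vol. 69, no. 6, 2021.

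[2] A. Nika, S. Elahi, and C. Tekin, "Contextual combinatorial volatile multi-armed bandit with adaptive discretization," in *Proc. AISTATS*, 2020.

[3] L. Chen, J. Xu, and Z. Lu, "Contextual combinatorial multi-armed bandits with volatile arms and submodular reward," in *Proc. NeurIPS*, 2018.

[4] A. Slivkins, "Contextual bandits with similarity information," *J. Mach. Learn. Res.*, vol. 15, 2014.

[5] S. Chatterjee and S. Sen, "Regret minimization in isotonic, heavy-tailed contextual bandits via adaptive confidence bands," arXiv:2110.10245.

[6] D. Dey, V. Danait, S. Bhore, and A. Ghosh, "Optimal and dimension free regret for multi-index bandits," arXiv:2612.34438.

[7] W. Ma and T. T. Cai, "Nonparametric bandits with single-index rewards: Optimality and adaptivity," arXiv:2512.24669.

[8] Y. Kang *et al.*, "Single index bandits: Generalized linear contextual bandits with unknown reward functions," arXiv:2506.12751.

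[9] S. Arya and C. S. Ong, "Elicitation and decision geometry in single-index bandits," arXiv:2609.35622.

[10] A. Goldenshluger and A. Nemirovski, "On spatially adaptive estimation of nonparametric regression," *Math. Methods Statist.*, vol. 6, 1997.

[11] H. Qin and C. Zhang, "Optimal and efficient contextual combinatorial semi-bandits with general function approximation," arXiv:2607.13686.

[12] D. J. Foster and A. Rakhlin, "Beyond UCB: Optimal and efficient contextual bandits with regression oracles," in *Proc. ICML*, 2020.

[13] D. P. Helmbold, N. Littlestone, and P. M. Long, "Apple tasting," *Inf. Comput.*, vol. 161, no. 2, 2000.

[14] R. Beier and B. Vöcking, "Typical properties of winners and losers in discrete optimization," *SIAM J. Comput.*, vol. 35, no. 4, 2006.

[15] R. Gandhi, S. Khuller, S. Parthasarathy, and A. Srinivasan, "Dependent rounding and its applications to approximation algorithms," *J. ACM*, vol. 53, no. 3, 2006.

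[16] P. Rigollet and A. Zeevi, "Nonparametric bandits with covariates," in *Proc. COLT*, 2010.

[17] Y. Han, Z. Zhou, and T. Weissman, "Optimal no-regret learning in repeated first-price auctions," arXiv:2003.09795.
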